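# Codes and Locally Homomorphic Channels: A Direct Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenberger, Boche, Cabrera and Deppe showed that, over finite alphabets, codes for computing a function are approximately equivalent to locally homomorphic channels (LHCs). We prove this directly, by selecting one codeword per function value and rounding the decoder. The loss in error probability falls from a factor of 4 to the optimal factor of 2, and the admissible error probabilities extend from at most 1/8 to all values below 1/2. Their theorem on identification with two independently designed encoders, in contrast, is false as stated. We give a counterexample and prove that theorem under an additional compatibility condition. If each encoder is error-free on its own, the condition is also necessary for their statement to hold for every channel.

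## I. Introduction

A receiver often needs less than the whole message. A controller may need only a decision, and a storage system may need to know only whether two copies of a file agree. Such tasks can be much cheaper than transmission. The best-known case is identification (ID), the test of two messages for equality, which was studied by Yao [2], JaJa [3], and Ahlswede and Dueck [4].

What must a channel preserve for such a task to be feasible? Rosenberger, Boche, Cabrera and Deppe [1] answer this with *locally homomorphic channels* (LHCs), which map each edge of one hypergraph into an edge of another with high probability. Their leading result, which we take as the main theorem of [1], is an approximate equivalence between function codes and LHCs [1, Thm. 1, Cors. 1 and 2]. They use two lemmas on edge maps to view a code as an LHC. They then apply a decomposition theorem [1, Thm. 2] twice, to remove the decoder and the encoder, and each application doubles the error. A third theorem [1, Thm. 3] concerns ID with two separate senders.

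We show that the equivalence needs no decomposition. The encoder can be removed at no cost by keeping a good codeword, and the decoder by one pointwise inequality. Both devices are folklore, and we claim no novelty for them. The point is that together they replace the whole chain of arguments and give the optimal constant. We know of no published proof of the equivalence other than that of [1].

After the definitions in Section II, we prove the equivalence in Section III. It holds for finite alphabets, an encoder that sees the whole argument, and error probabilities below 1/2. Section III-A treats the decomposition theorem, apart from a degenerate case with empty edges in which it can fail. There our argument is that of [1].

We cannot prove [1, Thm. 3] at its stated strength, because it is false. Section III-B proves it, for arbitrary functions, under an additional hypothesis, and Section III-C gives a counterexample to the original. The obstacle is known in communication complexity. With private randomness, equality of $n$-bit strings costs $O(\log n)$ bits if the receiver holds one string, but $\Omega(\sqrt n)$ bits if both come from separate senders [5], [6]. No statement of [1] is used in our proofs.

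## II. Definitions

All alphabets are finite and nonempty, and $\mathbb V(\mathcal X)$ denotes the random variables with values in $\mathcal X$. Inequalities between vectors are componentwise.

### A. Channels and codes

A *channel* is a map $\phi:\mathcal X\to\mathbb V(\mathcal Y)$. Channels composed in series ($\circ$) or in parallel ($\otimes$) use independent randomness. A *possible value* of a random variable is one of positive probability.

**Definition 1.** Let $f:\mathcal A\to\mathcal B$. Channels $\mathrm{Enc}:\mathcal A\to\mathbb V(\mathcal X)$ and $\mathrm{Dec}:\mathcal Y\to\mathbb V(\mathcal B)$ form an *$(f,\phi,\boldsymbol\lambda)$-code* if
$$\Pr\{\mathrm{Dec}\circ\phi\circ\mathrm{Enc}(a)\ne f(a)\}\le\lambda_{f(a)}\qquad\text{for all }a\in\mathcal A. \tag{1}$$
The code is *deterministic* if Enc and Dec are functions. An *ID code* is a code for $f_{\rm ID}(m,m')=\mathbb 1(m=m')$ on $\mathcal M^2$, where $|\mathcal M|\ge2$.

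### B. Functions as hypergraphs

A *partition hypergraph* $G$ is a vertex set $\mathcal V(G)$ with a partition $\mathcal E(G)$ into nonempty *edges*. The three theorems of [1] involve only such hypergraphs. The *characteristic hypergraph* $H_f$ has the edges $f^{-1}(b)$, which we index by $b\in f(\mathcal A)$. The hypergraph $\mathcal V^1$ has the singletons of $\mathcal V$ as edges.

**Definition 2** ([1]). Let $G,F$ be partition hypergraphs with $\mathcal V(G)\subseteq\mathcal X$ and $\mathcal V(F)\subseteq\mathcal Y$. A channel is an *LHC* $\phi:G\xrightarrow{\boldsymbol\lambda}F$ with *edge map* $e:\mathcal E(G)\to\mathcal E(F)$ if
$$\Pr\{\phi(x)\notin e(A)\}\le\lambda_A\qquad\text{for all }x\in A\in\mathcal E(G). \tag{2}$$
It is *edge-bijective* if $e$ is a bijection. A *homomorphism* is a deterministic LHC with $\boldsymbol\lambda=0$.

*Remark 1.* The vertex sets may be proper subsets of the alphabets, as they are in [1, Thm. 2 and Cor. 1]. The edge-bijective homomorphisms $\mathcal V^1\to\mathcal V^1$ are exactly the permutations of $\mathcal V$.

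## III. Codes and locally homomorphic channels

In the main theorem, permutations of $f(\mathcal A)$ are understood to fix the rest of $\mathcal B$.

**Theorem 1.** *Let $f:\mathcal A\to\mathcal B$ and $\phi:\mathcal X\to\mathbb V(\mathcal Y)$.*

*a) $\mathrm{Dec}\circ\phi\circ\mathrm{Enc}:H_f\xrightarrow{\boldsymbol\lambda}f(\mathcal A)^1$ is an edge-bijective LHC if and only if $(\mathrm{Enc},\pi\circ\mathrm{Dec})$ is an $(f,\phi,\boldsymbol\lambda)$-code for some permutation $\pi$ of $f(\mathcal A)$.*

*b) If an $(f,\phi,\boldsymbol\lambda)$-code exists, then so does a deterministic $(f,\phi,2\boldsymbol\lambda)$-code. If moreover $\boldsymbol\lambda<1/2$, then $\phi:G\xrightarrow{2\boldsymbol\lambda}F$ is an edge-bijective LHC for some partition hypergraphs $G,F$ whose edges are indexed by $f(\mathcal A)$.*

*c) If $\phi:G\xrightarrow{\boldsymbol\kappa}F$ is an edge-bijective LHC and the edges of $G$ are indexed by $f(\mathcal A)$, then a deterministic $(f,\phi,\boldsymbol\kappa)$-code exists.*

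*Proof.* a) The edge bijections are the maps $f^{-1}(b)\mapsto\{\pi^{-1}(b)\}$. For such a map, (2) is (1) with the decoder $\pi\circ\mathrm{Dec}$.

b) Given $b\in f(\mathcal A)$, take $a\in f^{-1}(b)$. The probability in (1) is an average over the values of $\mathrm{Enc}(a)$. Hence one of these values, $x_b$, satisfies
$$\Pr\{\mathrm{Dec}(\phi(x_b))\ne b\}\le\lambda_b. \tag{3}$$
Let $d(y)$ be an element of $f(\mathcal A)$ that $\mathrm{Dec}(y)$ outputs with the greatest probability. Any other element of $f(\mathcal A)$ has probability at most $1/2$, so
$$\mathbb 1(d(y)\ne b)\le 2\Pr\{\mathrm{Dec}(y)\ne b\}.$$
Averaging over $y=\phi(x_b)$ gives
$$\Pr\{d(\phi(x_b))\ne b\}\le2\lambda_b. \tag{4}$$
Thus $a\mapsto x_{f(a)}$ and $d$ form the deterministic code.

If $\boldsymbol\lambda<1/2$, the $x_b$ are distinct by (3), and the sets $d^{-1}(b)$ are nonempty by (4). Take the sets $\{x_b\}$ as the edges of $G$ and the sets $d^{-1}(b)$ as the edges of $F$. Then (4) is the LHC condition.

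c) Encode $a$ by a fixed vertex of the edge of $G$ with index $f(a)$. Decode $y$ to $b$ if $y$ lies in the image of the edge with index $b$, and arbitrarily if $y\notin\mathcal V(F)$. Then (2) gives (1). ∎

Part a) contains [1, Thm. 1]. Part b) contains [1, Cor. 1], which assumes $4\boldsymbol\lambda\le\boldsymbol\kappa\le1/2$ and gives the error $\boldsymbol\kappa$. It also contains [1, Cor. 2], which gives the error $4\boldsymbol\lambda$. Neither constant in b) can be improved.

**Example 1** (Erasures). Let $f$ be the identity on $\{0,1\}$, and let $\phi$ erase its binary input with probability $2\lambda$, where $0<\lambda<1/2$. Tossing a fair coin after an erasure gives the error $\lambda$ for both values. However, the erasure symbol misses at least one of any two disjoint output sets. So every deterministic code, and every edge-bijective LHC with two edges, has an error of at least $2\lambda$ for one of the values.

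At $\lambda=1/2$, guessing is a code even for a channel with a single input letter. For that channel, no $G$ with two edges exists.

### A. Decomposition

Theorem 1 does not need the next result, which is [1, Thm. 2]. We include it for completeness, with the Markov inequality argument of [1].

**Theorem 2.** *Let $\phi:\mathcal X\to\mathbb V(\mathcal Y)$ and $\gamma:\mathcal Y\to\mathbb V(\mathcal Z)$, and let $\gamma\circ\phi:H\xrightarrow{\boldsymbol\lambda}F$ be an edge-bijective LHC with edge map $e$. For $A\in\mathcal E(H)$, let $0<\kappa_A\le1/2$ and $\lambda_A\le\mu_A\kappa_A$, and put*
$$B_A=\{y:\Pr\{\gamma(y)\notin e(A)\}<\kappa_A\}.$$
*Suppose that no $B_A$ is empty, which is automatic if $\boldsymbol\lambda<\boldsymbol\kappa$. Then the $B_A$ are the edges of a partition hypergraph $G$, and $\phi:H\xrightarrow{\boldsymbol\mu}G$ and $\gamma:G\xrightarrow{\boldsymbol\kappa}F$ are edge-bijective LHCs.*

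*Proof.* The $B_A$ are disjoint, since $\gamma(y)$ cannot lie in each of two disjoint sets with probability above $1/2$. The claim for $\gamma$ holds by the definition of $B_A$.

For $x\in A$, average $\kappa_A\mathbb 1(y\notin B_A)\le\Pr\{\gamma(y)\notin e(A)\}$ over $y=\phi(x)$ to get
$$\Pr\{\phi(x)\notin B_A\}\le\lambda_A/\kappa_A\le\mu_A.$$
This is the claim for $\phi$. It also shows that $B_A\ne\emptyset$ if $\lambda_A<\kappa_A$. ∎

*Remark 2.* Nonemptiness is not stated in [1], but it cannot be dropped. Let $H=F=\{0,1\}^1$, let $\phi$ be the identity, and let $\gamma$ flip a bit with probability $\lambda\in(0,1/2)$. For $\kappa_A=\lambda$ and $\mu_A=1$, both sets $B_A$ are empty.

### B. Bipartite encoders

Now let $\mathcal A=\mathcal A_1\times\mathcal A_2$, with separate encoders $\mathrm{Enc}_i:\mathcal A_i\to\mathbb V(\mathcal X_i)$. Suppose that each would work if the receiver knew the other argument. That is, there are edge-bijective LHCs
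$$\mathrm{Enc}_1\otimes\mathrm{id}:H_f\xrightarrow{\boldsymbol\alpha}G_1,\qquad \mathrm{id}\otimes\mathrm{Enc}_2:H_f\xrightarrow{\boldsymbol\beta}G_2. \tag{5}$$
Their edge maps label the edges of $G_1$ and $G_2$ by the values of $f$. We write $g_i(v)=b$ if $v$ lies in the edge of $G_i$ with label $b$.

The channel acts on a further partition hypergraph $F$, with $\mathcal V(F)\subseteq\mathcal X_1\times\mathcal X_2$. The following condition ties $F$ to the encoders.

**Definition 3.** $F$ is *compatible* with (5) if its edges have a bijective labelling $g_F$ by $f(\mathcal A)$ with the following property. Let $b=f(a_1,a_2)$, and let $x_1$ be a possible value of $\mathrm{Enc}_1(a_1)$ with $g_1(x_1,a_2)=b$. Then there is an $\tilde a_1$ with $f(\tilde a_1,a_2)=b$ such that, for all possible values $x_2$ of $\mathrm{Enc}_2(a_2)$,
$$g_2(\tilde a_1,x_2)=b\ \Longrightarrow\ g_F(x_1,x_2)=b. \tag{6}$$

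For instance, $F$ is compatible if it labels a pair of codewords correctly whenever $G_1$ and $G_2$ both give the correct label. In that case take $\tilde a_1=a_1$.

**Theorem 3.** *Assume (5), let $F$ be compatible with it, and let $\phi:F\xrightarrow{\boldsymbol\mu}D$ be an edge-bijective LHC. Then there is an edge-bijective homomorphism $\mathrm{Dec}:D\to f(\mathcal A)^1$ such that $(\mathrm{Enc}_1\otimes\mathrm{Enc}_2,\mathrm{Dec})$ is an $(f,\phi,\boldsymbol\alpha+\boldsymbol\beta+\boldsymbol\mu)$-code, where $\boldsymbol\mu$ is indexed by the labels of $F$.*

*Proof.* Carry the labels of $F$ to $D$ along the edge map. Let Dec output the label of the received symbol, and an arbitrary value outside $\mathcal V(D)$. Fix $(a_1,a_2)$, and put $b=f(a_1,a_2)$ and $X_i=\mathrm{Enc}_i(a_i)$.

By (5), $g_1(X_1,a_2)=b$ except with probability $\alpha_b$. Condition on any possible value $X_1=x_1$ for which this holds. Since $X_2$ is independent of $X_1$, (5) at $(\tilde a_1,a_2)$ and (6) give $g_F(x_1,X_2)=b$ except with probability $\beta_b$. Given any channel input with label $b$, the output has label $b$ except with probability $\mu_b$. Add the three bounds. ∎

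*Remark 3.* The proof of [1, Lemma 4], on which [1, Thm. 3] rests, works with a map $h_1$ that satisfies, in our notation,
$$f(h_1(x_1,a_2),a_2)=g_1(x_1,a_2),\qquad g_2(h_1(x_1,a_2),x_2)=g_F(x_1,x_2).$$
Such a map need not exist. When it does, $F$ is compatible, with $\tilde a_1=h_1(x_1,a_2)$. Thus Theorem 3 covers the situation in which that argument applies.

**Proposition 1.** *Assume (5).*

*a) Let $\boldsymbol\alpha=\boldsymbol\beta=0$ and $\mathcal V(F)=\mathcal X_1\times\mathcal X_2$. If the conclusion of Theorem 3 holds for every edge-bijective LHC $\phi:F\xrightarrow{\boldsymbol\mu}D$, then $F$ is compatible.*

*b) If $\mathrm{Enc}_1$ is deterministic and $\boldsymbol\alpha,\boldsymbol\beta<1$, then a compatible $F$ exists.*

*Proof.* a) Take $\phi=\mathrm{id}$, $D=F$ and $\boldsymbol\mu=0$. The resulting decoder labels the edges of $F$ bijectively and never errs. So (6) holds with $g_F=\mathrm{Dec}$ and $\tilde a_1=a_1$.

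b) A deterministic map that errs with probability below 1 never errs. Hence $g_1(\mathrm{Enc}_1(a_1),a_2)=f(a_1,a_2)$ for all $a_1,a_2$. For each codeword $x_1$, choose a preimage $u(x_1)$ under $\mathrm{Enc}_1$. Define $F$ by $g_F(x_1,x_2)=g_2(u(x_1),x_2)$, wherever the right side is defined. Then $f(u(x_1),a_2)=g_1(x_1,a_2)$, so $\tilde a_1=u(x_1)$ meets Definition 3. Every label occurs because $\boldsymbol\beta<1$. ∎

### C. Identification

For $f=f_{\rm ID}$, the statement of [1, Thm. 3] is our Theorem 3 *without compatibility*. It allows any $G_1,G_2,F$ with two edges each, on the vertex sets $\mathcal X_1\times\mathcal M$, $\mathcal M\times\mathcal X_2$ and $\mathcal X_1\times\mathcal X_2$. We show that this fails, even if $F$ may be chosen to suit the encoders.

The encoder below is the standard polynomial fingerprint [7]. The proof uses the fact that the two codewords are nearly independent even for equal messages, an idea that also drives the lower bound of Bottesch, Gavinsky and Klauck [8].

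**Proposition 2.** *For every prime power $q$, there are ID encoders for $q^2$ messages with the following properties.*

*a) They satisfy (5) with $\alpha_0=\beta_0=1/q$ and $\alpha_1=\beta_1=0$, where $\mathcal V(G_1)=\mathcal X_1\times\mathcal M$ and $\mathcal V(G_2)=\mathcal M\times\mathcal X_2$.*

*b) Every ID code that uses them, with any channel and any decoder, has $\lambda_0+\lambda_1\ge1-1/q$.*

*Proof.* Let $\mathcal M$ be the set of affine functions $\mathbb F_q\to\mathbb F_q$, and let $\mathcal X_1=\mathcal X_2=\mathbb F_q^2$. Put $\mathrm{Enc}_i(m)=(R_i,m(R_i))$, with $R_1,R_2$ independent and uniform.

a) Define $G_1,G_2$ by $g_1((r,t),m)=g_2(m,(r,t))=\mathbb 1(t=m(r))$. Equal messages are always accepted, and distinct affine functions agree in at most one of the $q$ points.

b) Let $P_1$ be the law of $(\mathrm{Enc}_1(m),\mathrm{Enc}_2(m'))$ when $(m,m')$ is uniform among equal pairs. Let $P_0$ be its law when $(m,m')$ is uniform among unequal pairs.

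Fix $r_1\ne r_2$. For uniform equal pairs, $(m(r_1),m'(r_2))$ is uniform on $\mathbb F_q^2$ by interpolation. It is also uniform when $(m,m')$ is uniform on all of $\mathcal M^2$. The latter case is a mixture of the equal and unequal cases, so it is uniform in the unequal case too. Hence $P_0$ and $P_1$ agree pointwise on the set $\{R_1\ne R_2\}$, which has mass $1-1/q$.

Let $p(x_1,x_2)$ be the probability that the channel and decoder together output 1. Then
$$\lambda_0+\lambda_1\ \ge\ \mathbb E_{P_0}[p]+\mathbb E_{P_1}[1-p]\ \ge\ P_0\{R_1\ne R_2\}=1-1/q.\qquad∎$$

Now take any partition $F$ of $\mathcal X_1\times\mathcal X_2$ into two edges, with $\phi=\mathrm{id}$, $D=F$ and $\boldsymbol\mu=0$. All hypotheses of [1, Thm. 3] hold, and its conclusion would give $\lambda_0+\lambda_1\le2/q$. This is impossible for $q\ge4$.

The application to deterministic ID in [1, Example 2] survives.

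**Example 2** (Deterministic ID). Let each sender use a memoryless binary symmetric channel $n$ times, independently of the other, with crossover probability $\gamma\ne1/2$. For $0<\delta<1/2$, the Gilbert bound [9] gives a codebook $\mathcal C\subseteq\{0,1\}^n$ with minimum distance at least $n\delta$ and size at least $2^{n(1-h_2(\delta))}$, where $h_2$ is the binary entropy.

Let both senders use the same bijection $\mathcal M\to\mathcal C$. Label $\mathcal C\times\mathcal M$, $\mathcal M\times\mathcal C$ and $\mathcal C^2$ according to whether the two underlying messages agree. Then (5) holds without error, and $F$ is compatible.

Put $\epsilon=2\gamma(1-\gamma)$ and $s=(1-2\gamma)^2$. For inputs at distance $k$, the distance between the outputs is a sum of $n$ independent indicators with total mean $n\epsilon+ks$. Let $D$ split the output pairs at the distance $n(\epsilon+\delta s/2)$. By Hoeffding's inequality [10], such a sum deviates from its mean by at least $nt$ in a given direction with probability at most $e^{-2nt^2}$. So the channel is an edge-bijective LHC from $F$ to $D$ with error at most $e^{-n\delta^2s^2/2}$. By Theorem 3, with $\delta$ small, every rate below 1 is achievable.

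## IV. Conclusion

For an encoder that sees the whole argument, the equivalence between function codes and LHCs follows from choosing codewords and rounding the decoder. For errors below 1/2, it costs a factor of 2, which is optimal. With two separate stochastic encoders, being reliable one at a time does not imply being reliable together. Compatibility restores the implication, and a compatible hypergraph exists if the first encoder is deterministic and both individual errors are below 1. We have shown compatibility to be necessary only for error-free encoders, and it would be interesting to know how far it can be relaxed otherwise.
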